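# How much can fuzziness help feature selection? Sample-size exponents for overlapping partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy partitions lower the chance scores of irrelevant features, but this does not show that they rank features better than a well-chosen crisp partition. We determine the gain for two filters, the fuzzy soft discrimination score (FSDS) and fuzzy mutual information. Consider two balanced classes and a feature whose class distributions are at Kolmogorov distance at least $\varepsilon$. The partition is fixed in advance and may depend on the pooled law of the feature. If at most $q$ terms overlap at any point, with $q$ fixed, the sample size needed to rank the feature above an irrelevant one is of exact order
$$\varepsilon^{-2-1/(2^{q+1}-2)}$$
in the worst case over pooled laws. The lower bound covers any number of terms of any shape. Crisp partitions therefore need $\varepsilon^{-5/2}$ observations, and fuzziness saves an unbounded factor. For mutual information, the overlap needed to reach the optimal order $\varepsilon^{-2}$ is $(1+o(1))\log_2\log(1/\varepsilon)$. When the class densities cross once, triangular memberships are optimal in order among conventional linguistic partitions. Their exponent is $7/3$ for mutual information and $12/5$ for FSDS.

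**Keywords:** Fuzzy partition; Feature selection; Fuzzy mutual information; Sample complexity; Triangular membership function; Minimax lower bound

## 1 Introduction

A profile-based filter describes a numeric feature by fuzzy terms and compares the average memberships of the two classes. Rajbongshi, Sathiyaseelan and Khan [1] asked why such a filter should outperform its crisp version, and by how much. They proved that, for a given partition, fuzziness reduces the variance of the profiles and the chance scores of irrelevant features.

Two things are left open. First, smaller chance scores need not improve a ranking. Multiplying all memberships by $w$ and adding a constant term $1-w$ multiplies every score by $w$ and changes no rank. Second, a user of crisp partitions is free to choose more cells or different ones. The decisive comparison is between the best fuzzy and the best crisp partition, measured by the number of observations each needs.

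We make this comparison for the two scores of [1], with balanced classes and in the worst case over feature distributions. The answer is governed by the *overlap*, the largest number of terms to which one value belongs. There are three contributions.

1. *An overlap law* (Theorem 1). For fixed overlap $q$, the optimal sample-size exponent is $2+1/(2^{q+1}-2)$. Its first values are $5/2$, $13/6$ and $29/14$.
2. *Optimality of triangular memberships* (Theorem 2). Among partitions in which each term gives way monotonically to the next, triangular ones have the best exponent for features whose class densities cross once. Without the crossing assumption, no such partition improves on the crisp exponent.
3. *A lower-bound method* (Lemma 1). We remove one overlapping term at a time by restricting the feature to a smaller set. This works without any assumption on the shapes or the nesting of the terms.

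The worst-case lower bounds are attained by features with finitely many values. For each continuous feature they also hold, among partitions that have no extremely narrow terms (Theorem 3).

Section 2 describes earlier work and Section 3 fixes the setting. Section 4 states and proves the theorems. Sections 5 and 6 discuss them. Appendix A contains the probabilistic estimates.

## 2 Related work

*Fuzzy against crisp.* Strong fuzzy partitions go back to Ruspini [2], and Pedrycz [3] justified triangular memberships by non-statistical criteria. Whether fuzzy partitions improve data analysis has been disputed on experimental grounds [4, 5]. The results of [1] concern a fixed partition, and its formulas for chance scores give constant-factor reductions. We know of no earlier proof that fuzzy filter scores improve the order of the sample size.

*Choice of cells in goodness-of-fit tests.* Mann and Wald [6] studied Pearson's test with equiprobable cells against alternatives at a given Kolmogorov distance. They found the separation rate $n^{-2/5}$, which corresponds to our exponent at $q=1$. Hall [7] considered overlapping cells. Green, Balakrishnan and Tibshirani [8] showed that, for multivariate localised alternatives, a binned $\chi^2$-type test is suboptimal at every bin width.

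*Several resolutions.* The order $\varepsilon^{-2}$ is attained by the Kolmogorov–Smirnov statistic, which is not a profile score. The closest work to ours is by Diakonikolas, Kane and Nikishkin [9]. For testing against a known law, they note that one grid gives $\varepsilon^{-5/2}$, and they reach $\varepsilon^{-2}$ with tests on $O(\log(1/\varepsilon))$ nested grids. We borrow the use of nested grids from them. Our construction needs exponentially fewer grids, and we prove a matching lower bound for each fixed overlap. Doubly exponential grids also occur in batched bandits [10]. The plan of our lower bound is inspired by round elimination in communication complexity [11].

## 3 Setting and the scores

We observe $n$ independent values from each of two laws $P^1,P^0$ on $\mathbb R$. The *pooled law* is $\lambda=(P^1+P^0)/2$. Write $P^1=(1+g)\lambda$ and $P^0=(1-g)\lambda$, where $|g|\le1$ and $\int g\,d\lambda=0$. The Kolmogorov distance between the classes is
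$$\Delta(g)=2\sup_x|H(x)|,\qquad H(x)=\int_{(-\infty,x]}g\,d\lambda .$$
The best threshold classifier has accuracy $(1+\Delta)/2$. We call $g$ *single-crossing* if the line splits into two half-lines with $g\le0$ on one and $g\ge0$ on the other. In that case $\Delta=\int|g|\,d\lambda$.

**Definition 1 (overlap and chains).** A partition is a finite family of measurable functions $\mu_t\ge0$ with $\sum_t\mu_t=1$. It belongs to $\mathcal O_q$ if at most $q$ memberships are positive at each point. It is a *chain*, and belongs to $\mathcal C$, if the line can be divided into finitely many intervals, called cells, such that:

- on each cell at most two terms are nonzero, and they are monotone there;
- each term is nonzero on at most two cells.

Thus $\mathcal O_1$ consists of all crisp partitions, including those whose cells are not intervals. The usual triangular and trapezoidal partitions are chains, and $\mathcal C\subset\mathcal O_2$. Put
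$$m_t=\int\mu_t\,d\lambda,\qquad \sigma_t^2=\int(\mu_t-m_t)^2d\lambda,\qquad d_t=\int\mu_tg\,d\lambda .$$

**Definition 2 (scores [1]).** Let $\hat M^c(t)$ be the average of $\mu_t$ over the sample from class $c$. Let $D_t=\hat M^1(t)-\hat M^0(t)$ and $\hat m_t=(\hat M^1(t)+\hat M^0(t))/2$. FSDS and fuzzy mutual information (MI) are
$$\hat\Phi=\sum_t|D_t|,\qquad \hat I=\sum_t\hat m_t\,\Psi\Big(\frac{D_t}{2\hat m_t}\Big),$$
where $\Psi(r)=\frac12[(1+r)\log(1+r)+(1-r)\log(1-r)]$. Terms with $\hat m_t=0$ contribute zero.

**Definition 3 (sample size).** Fix one of the scores. A partition *finds* $g$ if, with probability at least $9/10$, the feature scores strictly higher than an independent feature with $P^1=P^0=\lambda$. For a family $\mathcal P$ of partitions, $N(\mathcal P,\varepsilon)$ is the least $n$ with the following property: for every $\lambda$, some partition in $\mathcal P$ finds every $g$ with $\Delta(g)\ge\varepsilon$. The quantity $N^\times(\mathcal P,\varepsilon)$ is defined in the same way, with $g$ restricted to be single-crossing.

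Clearly $N^\times\le N$. Every family also satisfies
$$N^\times(\mathcal P,\varepsilon)\ge0.16\,\varepsilon^{-2}.\tag{1}$$
Indeed, take $\lambda$ atomless and $g=\pm\varepsilon$ on the two sides of a median. By Pinsker's inequality, the sample is within total variation $\sqrt n\,\varepsilon$ of an irrelevant sample. An irrelevant feature wins the comparison with probability at most $1/2$. The argument applies to any score.

Below, $c$ and $C$ are positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector and the Lebesgue measure of a set.

## 4 Overlap and sample size

### 4.1 The main theorems

Let $\gamma_q=1/(2^{q+1}-2)$.

**Theorem 1 (overlap law).** *The following statements hold for both scores.*

*(a) For all $q\ge1$ and $0<\varepsilon\le1$,*
$$N(\mathcal O_q,\varepsilon)\le Cq^8\,\varepsilon^{-2-\gamma_q}.$$
*For fuzzy MI the factor $q^8$ can be omitted.*

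*(b) Fix $\delta>0$. For all sufficiently small $\varepsilon$ and all $q\le(1-\delta)\log_2\log(1/\varepsilon)$,*
$$N^\times(\mathcal O_q,\varepsilon)\ge(2q)^{-C}\varepsilon^{-2-\gamma_q}.$$

For fixed $q$, both $N$ and $N^\times$ therefore have order $\varepsilon^{-2-\gamma_q}$. If $q\ge\log_2\log(1/\varepsilon)$, then $\varepsilon^{-\gamma_q}\le e$, so fuzzy MI attains the order of (1). By (b), a fraction $1-\delta$ of this overlap is not enough.

**Theorem 2 (chains).** *As $\varepsilon\to0$, $N^\times(\mathcal C,\varepsilon)$ has order $\varepsilon^{-7/3}$ for fuzzy MI and $\varepsilon^{-12/5}$ for FSDS. For atomless $\lambda$, these sample sizes are achieved by the triangular partition of the percentile scale with about $\varepsilon^{-2/3}$ and $\varepsilon^{-4/5}$ equally spaced centres, respectively. For both scores, $N(\mathcal C,\varepsilon)$ has order $\varepsilon^{-5/2}$.*

Table 1 collects the exponents.

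*Table 1: Exponent of $1/\varepsilon$ in the optimal sample size.*

| Partitions | Single crossing, MI | Single crossing, FSDS | All features, either score |
|---|---|---|---|
| Crisp | 5/2 | 5/2 | 5/2 |
| Chains | 7/3 | 12/5 | 5/2 |
| Overlap 2 | 13/6 | 13/6 | 13/6 |
| Overlap $q$, fixed | $2+\gamma_q$ | $2+\gamma_q$ | $2+\gamma_q$ |

Call a partition *$n$-regular* if $(\mu_t-m_t)^2\le L\sigma_t^2$ almost everywhere for every $t$, where $L=\sqrt n/\log^2n$. Crisp, trapezoidal and triangular partitions with at most $cL$ equally spaced percentile terms are $n$-regular.

**Theorem 3 (continuous features).** *The lower bounds in Theorems 1 and 2 remain true if $\lambda$ is any one atomless law and the partition is required to be $n$-regular.*

### 4.2 Partitions that attain the bounds

We use the following estimate, proved in Appendix A.

**Proposition 1 (signal and noise).** *Suppose a partition has at most $T$ terms, each of mass at least $n^{-1/2}$. For FSDS put*
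$$X=\sqrt n\,\hat\Phi,\qquad \mathrm{Sig}=\sum_t\min\Big\{\sqrt n|d_t|,\frac{nd_t^2}{\sqrt{m_t}}\Big\}.$$
*For fuzzy MI put*
$$X=\frac{n\hat I}{\sqrt T},\qquad \mathrm{Sig}=\frac n{\sqrt T}\sum_t\frac{d_t^2}{m_t}.$$
*There is a number $b$, independent of $g$, such that $\mathrm E_0|X-b|\le C$ and $\mathrm E_g(b+c\,\mathrm{Sig}-X)_+\le C$.*

Consider a score $\sum_ku_kX_k$ built from several such partitions, with $u_k\ge0$ and $\sum_ku_k\le2$. By Markov's inequality, it misranks $g$ with probability at most
$$C\Big/\sum_ku_k\,\mathrm{Sig}_k.\tag{2}$$
For any set $\mathcal A$ of terms, with $D=\sum_{\mathcal A}|d_t|$, the Cauchy–Schwarz inequality gives
$$\mathrm{Sig}\ge\frac{nD^2}{\sqrt T\sum_{\mathcal A}m_t}\ \ \text{(MI)},\qquad \mathrm{Sig}\ge\frac14\min\Big\{\sqrt nD,\frac{nD^2}{\sum_{\mathcal A}\sqrt{m_t}}\Big\}\ \ \text{(FSDS)}.\tag{3}$$
For FSDS, first split the terms according to which expression attains the minimum.

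*Levels and cells.* Scan the line from the left, closing an interval as soon as its mass reaches $\varepsilon/8$. Merge the remainder into the last interval. Call the resulting intervals *levels*. Every threshold is within mass $\varepsilon/8$ of a level boundary, where $\pm\infty$ count as boundaries. Hence, if $\Delta\ge\varepsilon$, then $|H|\ge\varepsilon/4$ at some boundary.

For partitions that are constant on levels, we may average $g$ over each level. This preserves single crossing. Each level occupies a half-open interval of the percentile scale.

To form the *cells at scale $T$*, isolate every level whose percentile interval contains a multiple of $1/T$. Each maximal run of remaining levels is one further cell. There are at most $2T$ cells, and each run has mass at most $1/T$. Every cell has mass at least $\varepsilon/8$, which is at least $n^{-1/2}$ when $n\ge64\varepsilon^{-2}$.

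*Proof of Theorem 1(a).* Let $a$ be the least power of two with $a\ge(8/\varepsilon)^{\gamma_q}$, so that $a\le6\varepsilon^{-\gamma_q}$. Put
$$T_k=4^ka^{2^{k+1}-2}\quad(0\le k\le q),\qquad\text{so that}\qquad \frac{\sqrt{T_k}}{T_{k-1}}=\frac{4a}{2^k}.$$
For $k\ge1$, let $\mathcal I_k$ be the cells at scale $T_k$. Let $\mathcal I_0$ consist of the whole line, regarded as a run. These partitions are nested, and $\mathcal I_q$ isolates every level because $T_q\ge8/\varepsilon$.

Take as terms the functions $w_k\mathbf 1_I$, for $I\in\mathcal I_k$ and $1\le k\le q$. The weights sum to one, with $w_k\propto k^{-2}$ for FSDS and $w_k\propto k^{-2}T_k^{-1/2}$ for MI. This partition has overlap $q$. Both scores are homogeneous in the memberships, so its score is a fixed multiple of $\sum_kk^{-2}X_k$. Here $X_k$ is the normalised score of $\mathcal I_k$, with $T=2T_k$.

Choose a level boundary $x$ with $|H(x)|\ge\varepsilon/4$. Let $x_k$ be the last boundary of $\mathcal I_k$ that does not come after $x$. Then $x_0=-\infty$ and $x_q=x$, so for some $k$
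$$|H(x_k)-H(x_{k-1})|\ge\frac{\varepsilon}{8k^2}.$$
The window between $x_{k-1}$ and $x_k$ lies in a run of $\mathcal I_{k-1}$. It therefore has mass at most $1/T_{k-1}$ and consists of at most $CT_k/T_{k-1}$ cells of $\mathcal I_k$. Over these cells, $\sum\sqrt{m_t}\le C\sqrt{T_k}/T_{k-1}$. Now (3) gives
$$k^{-2}\mathrm{Sig}_k\ge c\,\frac{n\varepsilon^2}{a}\ \ \text{(MI)},\qquad k^{-2}\mathrm{Sig}_k\ge c\min\Big\{\frac{\sqrt n\,\varepsilon}{q^4},\frac{n\varepsilon^2}{a}\Big\}\ \ \text{(FSDS)},$$
because $2^k/k^6$ is bounded below. Apply (2). □

*Proof of the upper bounds in Theorem 2.* The bound for $N(\mathcal C,\varepsilon)$ is the case $q=1$ above. For single-crossing $g$, we construct a chain with $O(T)$ terms for which
$$\sum_t|d_t|\ge c\varepsilon,\qquad\text{or some term has } m_t\le1/T\text{ and }|d_t|\ge c\varepsilon^2T.\tag{4}$$

Suppose first that $\lambda$ is atomless. Work on the percentile scale, with triangular terms centred at $i/T$ for $0\le i\le T$. Let the crossing point $u^*$ lie between centres $j$ and $j+1$. Consider the cell containing $u^*$ and its two neighbours.

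If at least $\varepsilon/2$ of $\int|g|$ lies outside these cells, the first alternative of (4) holds, since $g$ has constant sign on the support of every term other than $j$ and $j+1$. Otherwise put
$$f=\sum_{i=j-1}^{j+2}(i/T-u^*)\mu_i,$$
omitting indices out of range. This function equals $u-u^*$ on the three cells and weakly has the same sign elsewhere. They carry at least $\varepsilon/2$ of $\int|g|$, and $|g|\le1$, so $|\int fg|\ge\varepsilon^2/16$. The coefficients of $f$ are at most $2/T$ in absolute value, which gives the second alternative.

For general $\lambda$, use the cells at scale $T$. Give each one-level cell its indicator. Give every other cell two complementary terms that vanish outside it. They are linear in the mid-percentile $U$ of the level, and equal one on the first and the last level respectively. All masses are at least $\varepsilon/8$.

At most one cell contains both signs of $g$. If the other cells carry at least $\varepsilon/8$ of $\int|g|\,d\lambda$, the first alternative holds. Otherwise that cell carries at least $\varepsilon/8$ on each side of the crossing percentile $u^*$. The integral of $(U-u^*)g$ over the cell is then at least $\varepsilon^2/64$ in absolute value. On the cell, $U-u^*$ is a combination of its two terms with coefficients at most $1/T$ in absolute value. This proves (4).

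By (3) and (4),
$$\mathrm{Sig}\ge c\min\{n\varepsilon^2T^{-1/2},\ n\varepsilon^4T^{5/2}\}\quad\text{(MI)},$$
$$\mathrm{Sig}\ge c\min\{\sqrt n\,\varepsilon,\ n\varepsilon^2T^{-1/2},\ \sqrt n\,\varepsilon^2T,\ n\varepsilon^4T^{5/2}\}\quad\text{(FSDS)}.$$
For MI take $T=\lceil\varepsilon^{-2/3}\rceil$ and $n\ge C\varepsilon^{-7/3}$. For FSDS take $T=\lceil\varepsilon^{-4/5}\rceil$ and $n\ge C\varepsilon^{-12/5}$. Then apply (2). □

### 4.3 When a feature is missed

In Sections 4.3–4.5, $\lambda$ is uniform on $[0,1]$. Terms with $\sigma_t=0$ contribute nothing to either score and are left out of all sums. We assume that some term remains, since otherwise no feature is found.

Let $e_t=(\mu_t-m_t)/\sigma_t$. For a partition in $\mathcal O_q$ and any $h$ with $\int h=0$,
$$\sum_t\Big(\int e_th\Big)^2\le4q\int h^2.\tag{5}$$
To see this, let $S_t=\{\mu_t>0\}$. If $|S_t|\le1/2$, then $\int\mu_t^2\le2\sigma_t^2$, so the summand is at most $2\int_{S_t}h^2$. These terms contribute at most $2q\int h^2$. There are fewer than $2q$ other terms, and each contributes at most $\int h^2$.

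For FSDS put $\rho=1$ and $\omega_t=\sigma_t$. For MI put $\rho=2$ and $\omega_t=\sigma_t^2/m_t$. Define
$$K=\Big(\sum_t\omega_t^2\Big)^{1/2},\qquad \kappa_t=\frac{\omega_t}K,\qquad \theta_t=\frac{\sqrt{2n}\,d_t}{\sigma_t},\qquad Q(g)=\sum_t\kappa_t\min\{\theta_t^2,|\theta_t|^\rho\}.$$
Note that $\sum_t\kappa_t^2=1$. For FSDS, $K^2$ is the total variance in the variance–fuzziness identity of [1].

**Proposition 2 (missed features).** *There are absolute constants $C_2$ and $n_0$ with the following property. Let $n\ge n_0$, and let the partition be $n$-regular with overlap $q\le2\log\log n$. If $\int g^2\le1/\log n$ and $Q(g)\le(2q)^{-C_2}$, then the partition does not find $g$.*

The proof is in Appendix A. It remains to construct features with small $Q$.

### 4.4 Eliminating one term at a time

If no single-crossing feature has small $Q$, then every threshold can be reproduced, with a margin, by a linear function of the memberships. The next lemma limits how finely a sparse family can do this.

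Fix $\varepsilon>0$ and $q\ge1$. A *$k$-system* on a set $S\subset[0,1]$ of positive measure consists of measurable maps $\alpha:S\to[1,2]$ and $\psi:S\to\mathbb R^T$ with two properties.

- Each $\psi(u)$ has at most $k$ nonzero coordinates.
- For every $x\in[0,1]$ there are a vector $v_x$ with $|v_x|\le1$ and a real number $\beta_x$ such that
$$\operatorname{sign}(u-x)\big(\langle v_x,\psi(u)\rangle+\beta_x\alpha(u)\big)\ge1\tag{6}$$
for all $u\in S$ outside a set of measure at most $\varepsilon$.

The *cost* of the system is $\big(\sum_t(|S|^{-1}\int_S\psi_t^2)^2\big)^{1/2}$. The coefficient $\beta_x$ is unrestricted.

**Lemma 1 (elimination).** *There is an absolute constant $C_1\ge1$ such that, if $0\le k\le q$ and $A\ge1/q$, every $k$-system of cost at most $A$ satisfies*
$$|S|\le12\,\varepsilon\,(C_1qA)^{2^{k+1}-2}.$$

*Proof.* We use induction on $k$. If $k=0$, then $\beta_x\alpha$ has constant sign. Taking $x$ to be a median of $S$ gives $|S|\le2\varepsilon$. Now let $k\ge1$. We may assume $|S|\ge12\varepsilon$.

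*Step 1: a bound on the free coefficient.* A *piece* is a set
$$\{u\in S:\ 2^j\le\pm\psi_t(u)<2^{j+1}\},$$
for a coordinate $t$, a sign and an integer $j$. Its *size* is its measure divided by $|S|$. The sizes of all pieces sum to at most $q$. Let $\pi(u)$ be the largest size of a piece containing $u$, or zero if there is none.

Suppose $E\subset S$ satisfies $\pi\le s$ on $E$ and $|E|=\varphi|S|\ge6\varepsilon$. Suppose also that at least a third of $E$ lies on each side of $x$. We claim that
$$1+|\beta_x|\le C_0\,(qsA^2)^{1/4}/\varphi\tag{7}$$
for an absolute constant $C_0$.

On one side of $x$, the sign of $\beta_x$ works against (6). There $|\langle v_x,\psi\rangle|\ge1+|\beta_x|$ outside the exceptional set, and hence on a subset of $E$ of measure at least $|E|/6$. With $y_t=|S|^{-1}\int_E|\psi_t|$, this gives
$$\varphi(1+|\beta_x|)\le6\,|y|.$$
Let $\nu_t=|S|^{-1}\int_S\psi_t^2$. Let $s_t\le s$ be the largest size of a piece of coordinate $t$ that meets $E$, or zero if there is none. Such a piece with index $j$ has size at most $\min\{s_t,4^{-j}\nu_t\}$. Summing two geometric series,
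$$y_t\le2\sum_j2^{j+1}\min\{s_t,4^{-j}\nu_t\}\le C\sqrt{s_t\nu_t}.$$
Since $\sum_ts_t^2\le qs$ and $\sum_t\nu_t^2\le A^2$, we get $|y|^2\le C\sqrt{qs}\,A$. This proves (7).

*Step 2: choice of a scale.* Put $s_0=(4C_0)^{-4}/(qA^2)$. The right side of (7) then equals $(s/s_0)^{1/4}/(4\varphi)$. If $\pi<s_0$ on half of $S$, (7) would give $1\le1/2$. So $\pi\ge s_0$ on more than half of $S$.

Since $\sum_{i\ge0}2^{-i-2}=1/2$, there are $r=2^i\ge1$ and a set $E$ with
$$|E|=\frac{|S|}{4r},\qquad r^4s_0\le\pi<16r^4s_0\ \text{ on }E.$$
In particular $r\le s_0^{-1/4}\le4C_0qA$. If $|E|<6\varepsilon$, then $|S|<24r\varepsilon$, and the lemma follows for large $C_1$.

Otherwise let $E'$ be the middle third of $E$, and let $[x_1,x_2]$ be the smallest closed interval containing it up to a null set. By (7), $|\beta_x|\le2r^2$ for all $x\in[x_1,x_2]$.

*Step 3: making two functions proportional.* Assign each point of $E'$ to a largest piece containing it. At most $q/(r^4s_0)$ pieces are used. On a piece with indices $t$ and $j$, put $\alpha'=2^{-j}|\psi_t|\in[1,2)$. The ratio $\alpha/\alpha'$ lies in $(1/2,2]$. Divide this range into $6r^2$ intervals of length $1/(4r^2)$.

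This divides $E'$ into at most $J=6q/(r^2s_0)$ parts. On each part there is a constant $z$ such that
$$|\beta_x\alpha-\beta_xz\alpha'|\le\tfrac12\qquad(x_1\le x\le x_2).\tag{8}$$

*Step 4: a block of small cost.* Cut the parts into disjoint blocks of measure
$$w=\frac{|E'|}{2J}=\frac{|S|}{24rJ}=\frac{|S|\,rs_0}{144q}.$$
At most $Jw$ is left over, so there are at least $J$ blocks. Summing over blocks $B$,
$$\sum_B\sum_t\Big(\int_B\psi_t^2\Big)^2\le\sum_t\Big(\int_S\psi_t^2\Big)^2\le|S|^2A^2.$$
Hence, on some block $S'$, the cost of $\psi$ is at most
$$\frac{|S|A}{w\sqrt J}=24\sqrt{6q/s_0}\;A\le CqA^2.$$
Also $|S|\le Cq^2A^2|S'|$.

On $S'$, delete the coordinate $t$ that defines its piece, and double the other coordinates. The deleted coordinate is nonzero throughout $S'$ and is a constant multiple of $\alpha'$. By (8), its contribution and that of $\alpha$ can be replaced by a single multiple of $\alpha'$, with error at most $1/2$. The doubling restores the margin in (6). For $x\notin[x_1,x_2]$, use the coefficients of the nearer endpoint.

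We obtain a $(k-1)$-system on $S'$ of cost at most $A'=C_1qA^2$, if $C_1$ is large enough. Put $a=C_1qA$. Then $A'\ge1/q$, $C_1qA'=a^2$ and $|S|\le a^2|S'|$. The induction hypothesis gives
$$|S|\le a^2\cdot12\varepsilon\,(a^2)^{2^k-2}=12\varepsilon\,a^{2^{k+1}-2}.\qquad\square$$

The powers of $r$ cancel in the cost bound of Step 4. This is why no logarithmic factor is lost.

**Lemma 2 (a weak feature exists).** *For every partition in $\mathcal O_q$ and every $0<\varepsilon\le1$, there is a single-crossing $g$ with $\Delta(g)=\varepsilon$ and $Q(g)\le Cq^2n\varepsilon^{2+\gamma_q}$.*

*Proof.* Call a term *broad* if $|S_t|>1-1/(4q)$. There are at most $q$ broad terms, so the intersection $S$ of their supports has measure at least $3/4$. If there are none, take $S=[0,1]$.

Put $\psi_t=\sqrt{\kappa_t}\,e_t$ for broad terms and $\psi_t=\sqrt{\kappa_t}\,\mu_t/\sigma_t$ for the others. A term that is not broad has $\int\mu_t^2\le4q\sigma_t^2$. So $\int\psi_t^2\le4q\kappa_t$ for every $t$. At each point of $S$, at most $q$ coordinates of $\psi$ are nonzero. Moreover,
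$$Q(g)\le2n\Big|\int\psi g\Big|^2.$$

Let $d_*$ be the infimum of $\varepsilon^{-1}|\int\psi g|$ over single-crossing $g$ with $\Delta(g)=\varepsilon$. It suffices to show that $d_*^2\le Cq^2\varepsilon^{\gamma_q}$, so assume $d_*>0$. Applying (5) to $g=\varepsilon\operatorname{sign}(u-1/2)$ shows that $d_*^2\le4q$.

For $\varepsilon/2\le x\le1-\varepsilon/2$, let $\mathcal K_-$ and $\mathcal K_+$ be the sets of vectors $\int\psi h$, where $h$ is a probability density bounded by $2/\varepsilon$ on $[0,x]$ and on $[x,1]$ respectively. These sets are convex. The function $g=\frac\varepsilon2(h_+-h_-)$ is admissible, so their distance is at least $2d_*$. Hence there are a unit vector $v$ and a number $\beta$ such that $\langle v,\cdot\rangle+\beta$ is at least $d_*$ on $\mathcal K_+$ and at most $-d_*$ on $\mathcal K_-$.

The set of $u>x$ with $\langle v,\psi(u)\rangle+\beta<d_*$ has measure less than $\varepsilon/2$. Otherwise the uniform density on it would contradict the bound on $\mathcal K_+$. The same reasoning applies to the left of $x$. For the remaining values of $x$, take $v=0$ and a constant of the appropriate sign.

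Thus $\alpha=1$ and $\psi/d_*$ form a $q$-system on $S$. Its cost is at most $A=8q/d_*^2$, and $A\ge2$. Lemma 1 gives
$$\tfrac34\le12\varepsilon\,(8C_1q^2/d_*^2)^{1/\gamma_q},$$
which is the required bound. □

### 4.5 Chains

**Lemma 3 (weak features for chains).** *For every chain and all sufficiently small $\varepsilon$:*

*(a) Some single-crossing $g$ with $\Delta(g)=\varepsilon$ has $Q(g)\le Cn\varepsilon^{7/3}$ for MI. For FSDS, some such $g$ has $Q(g)\le C\max\{n\varepsilon^{12/5},\sqrt n\,\varepsilon^{6/5}\}$.*

*(b) Some $g$ with $\Delta(g)\ge\varepsilon$ and $\int g^2\le3\varepsilon$ has $Q(g)\le Cn\varepsilon^{5/2}$.*

*Proof.* Let $\ell\le1/8$. Suppose first that the cells shorter than $\ell$ cover a set $E$ of measure $1/2$. Put $g=\mp2\varepsilon$ on the left and right halves of $E$, and $g=0$ elsewhere.

The numbers $s_t=|S_t\cap E|$ are at most $2\ell$ and sum to at most one. Each term vanishes on a set of measure at least $1/4$, so $\int\mu_t^2\le4\sigma_t^2$. By the Cauchy–Schwarz inequality, $\theta_t^2\le32n\varepsilon^2s_t$, and then
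$$Q(g)\le Cn\varepsilon^2\sqrt\ell.\tag{9}$$

Suppose instead that the cells of length at least $\ell$ have total length at least $1/2$, and that $\ell\ge6\varepsilon$. Each term meets at most two cells. So some cell of length $\ell'\ge\ell$ has $\sum\kappa_t^2\le4\ell'$, where the sum runs over its terms.

Let $v$ be the oscillation of one of these terms on the middle third of the cell. By monotonicity, its values on the two outer thirds differ by at least $v$. Hence $\sigma_t^2\ge v^2\ell'/6$. The middle third contains at least $\ell'/(6\varepsilon)$ disjoint intervals of length $\varepsilon$. On one of them the oscillation is at most $6\varepsilon v/\ell'$. The same interval serves for both terms, because they sum to one.

Put $g=\mp1$ on the two halves of this interval, and $g=0$ elsewhere. Then $|\theta_t|\le C\sqrt n\,\varepsilon^2\ell'^{-3/2}$ for the terms of the cell, and $\theta_t=0$ for all others. Therefore
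$$Q(g)\le C(\sqrt n\,\varepsilon^2)^\rho\,\ell^{(1-3\rho)/2}.\tag{10}$$
Part (a) follows from (9) and (10), with $\ell=\varepsilon^{2/3}$ for MI and $\ell=\varepsilon^{4/5}$ for FSDS.

For (b), use (9) with $\ell=3\varepsilon$ if all cells are shorter than $3\varepsilon$. Otherwise take three consecutive intervals of length $\varepsilon$ in one cell. There is a $g$, constant on each of them and zero elsewhere, that has $\max|g|=1$ and is orthogonal to the at most two terms of that cell. It satisfies $\int g=0$, $\Delta(g)\ge\varepsilon$ and $Q(g)=0$. □

### 4.6 Completion of the lower bounds

*Proof of Theorems 1(b) and 3, and of the lower bounds in Theorem 2.* Let $n$ be a sufficient sample size for $\varepsilon$. By (1), $n$ is large and $\log(1/\varepsilon)\le\log n$. Under the hypothesis of Theorem 1(b), it follows that $q\le2\log\log n$ and $\gamma_q\ge\frac12(\log n)^{\delta-1}$.

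By Proposition 2 and Lemma 2, every $n$-regular partition of $[0,1]$ in $\mathcal O_q$ misses a single-crossing feature with Kolmogorov distance
$$\varepsilon_n=(2q)^{-C}n^{-1/(2+\gamma_q)}.$$
By Lemma 3, every $n$-regular chain misses a single-crossing feature with distance $\varepsilon_n=cn^{-3/7}$ for MI and $\varepsilon_n=cn^{-5/12}$ for FSDS. It also misses some feature with distance at least $\varepsilon_n=cn^{-2/5}$.

If $\lambda$ is atomless, compose the partition with the quantile function of $\lambda$. This preserves overlap, regularity and the chain property. Sufficiency of $n$ forces $\varepsilon_n<\varepsilon$, which rearranges to the bounds of Theorem 3.

For Theorems 1 and 2, let $\lambda$ be uniform on $M=\lfloor L\rfloor$ points, and take *any* partition in the family concerned. Composition with the quantile function gives memberships that are constant on $M$ intervals of length $1/M$. Then $(\mu_t-m_t)^2\le M\sigma_t^2$, so the partition is automatically $n$-regular.

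Average the missed feature over each of these intervals. The result is a feature on the $M$ points whose score has the same law. Averaging preserves single crossing and lowers $\Delta$ by at most $1/M$. Finally,
$$M\varepsilon_n\ge\frac{(2q)^{-C}n^{\gamma_q/5}}{2\log^2n}\longrightarrow\infty,$$
uniformly over the permitted $q$. The same divergence is immediate for the three chain values of $\varepsilon_n$. So a feature with $\Delta\ge\varepsilon_n/2$ is missed, and $\varepsilon_n/2<\varepsilon$. This gives the stated bounds. □

## 5 Discussion

A crisp partition must have very small cells, because it cannot see a class difference that cancels inside one cell. Its many cells then add noise that hides diffuse differences. Overlapping terms can examine several scales at once, and a sloping membership can see inside a cell.

This complements the finding of [1] that fuzziness can hurt localised differences when there are three terms. Once the number of terms is tuned, localised differences are the source of the gain, and the gain grows without bound as weaker features are sought.

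The mean quadratic fuzziness $\bar F=\int\sum_t\mu_t(1-\mu_t)\,d\lambda$ of [1] does not determine the exponent. The equally spaced triangular partition has $\bar F=1/3$. Our partition for fuzzy MI with $q=2$ has $\bar F=2w_1w_2=O(\varepsilon^{1/3})$, yet its exponent is smaller. The optimal exponents also distinguish the two scores: on chains and single-crossing features, fuzzy MI needs polynomially fewer observations than FSDS.

*Limitations.* First, the classes are balanced, and the partition is fixed and may use the pooled law. Random partitions and partitions fitted to the sample are not covered. Second, for an individual atomless law the lower bounds assume regularity. Only the worst-case bounds are free of that assumption. Third, we compare one relevant feature with one irrelevant feature. By (2) and a union bound, the exponents persist for any fixed number of features with a common pooled law, but we do not determine the dependence on that number. Fourth, the partitions of Theorem 1(a) have terms of height below one when $q\ge2$, so they are harder to read than chains. Finally, the constants are not optimised, and we report no experiments.

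## 6 Conclusion

For FSDS and fuzzy mutual information, the best fuzzy partition beats the best crisp one by a power of the sample size, in the worst-case ranking problem studied here. Each additional overlapping term roughly halves the excess of the exponent over two. For single-crossing features, no reshaping or respacing of a conventional linguistic partition improves the exponents of triangular memberships.

## A Proofs of Propositions 1 and 2

*An expansion of fuzzy MI.* Write
$$D_t\sqrt{\frac n{2m_t}}=y_t+\zeta_t,\qquad y_t=d_t\sqrt{\frac{2n}{m_t}},$$
so that $\mathrm E\zeta_t=0$. Put
$$\eta_t=\Big|\frac{\hat m_t}{m_t}-1\Big|,\qquad R=\sum_t\Big(\eta_t\zeta_t^2+\frac{\zeta_t^4}{nm_t}\Big),\qquad \mathcal E=\{\max_t\eta_t\le1/5\}.$$
On $\mathcal E$,
$$-\tfrac12|y|^2-CR\ \le\ 4n\hat I-|y+\zeta|^2\ \le\ C|y|^2+CR.\tag{11}$$

To prove this, note that $r^2/2\le\Psi(r)\le r^2(1+r^2)/2$. With $r_t=D_t/(2\hat m_t)$, the $t$-th summand of $4n\hat I$ therefore lies between $(y_t+\zeta_t)^2m_t/\hat m_t$ and $1+r_t^2$ times that quantity. On $\mathcal E$,
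$$|m_t/\hat m_t-1|\,(y_t+\zeta_t)^2\le\tfrac12y_t^2+\tfrac52\eta_t\zeta_t^2,\qquad r_t^2\le\min\Big\{1,\frac{(y_t+\zeta_t)^2}{nm_t}\Big\}.$$
Separating the cases $|\zeta_t|\le|y_t|$ and $|\zeta_t|>|y_t|$ gives
$$(y_t+\zeta_t)^2r_t^2\le4y_t^2+\frac{16\zeta_t^4}{nm_t}.$$
Summing over $t$ proves (11).

*Proof of Proposition 1.* Let $T'\le\min\{T,\sqrt n\}$ be the actual number of terms, and let $Z_0$ be standard normal.

For FSDS, changing one observation changes $X$ by at most $2/\sqrt n$. The Efron–Stein inequality gives $\operatorname{Var}X\le C$. Take $b=\mathrm E_0X$.

The variable $nD_t$ is a sum of $n$ independent variables in $[-1,1]$, each with mean $2d_t$ and variance $2(\sigma_t^2-d_t^2)$. By the $L^1$ Berry–Esseen theorem [12], such a sum is within Wasserstein-1 distance $C$ of the normal law with the same mean and variance. Since $T'\le\sqrt n$ and $\sum_t|d_t|\le1$,
$$\mathrm E_gX=\sum_t\mathrm E\big|2\sqrt n\,d_t+\sqrt2\,\sigma_tZ_0\big|+O(1).$$
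Now use $\sigma_t^2\le m_t$ and the elementary bound $\mathrm E|a+sZ_0|-\mathrm E|sZ_0|\ge c\min\{|a|,a^2/s\}$. They give $\mathrm E_gX\ge b+c\,\mathrm{Sig}-C$, which proves the claim.

For MI, $\zeta$ is a sum of $2n$ independent centred vectors, each of squared norm at most $2/\sqrt n$. Its covariance is at most the identity, because Jensen's inequality gives
$$\int\Big(\sum_t\frac{a_t\mu_t}{\sqrt{m_t}}\Big)^2d\lambda\le|a|^2.$$
Expanding the squares, we get $\mathrm E\zeta_t^4\le5$ and $\operatorname{Var}|\zeta|^2\le CT'$. Also
$$\mathrm E|\zeta|^2=\sum_t\frac{\sigma_t^2-d_t^2}{m_t},\qquad\sum_t\frac{d_t^2}{m_t}\le1.$$
Since $\mathrm E\eta_t^2\le1/(nm_t)\le n^{-1/2}$, we have $\mathrm ER\le CT'n^{-1/4}\le C\sqrt T$.

Take $b=(4\sqrt T)^{-1}\sum_t\sigma_t^2/m_t$. Chernoff's bound gives $\Pr(\mathcal E^c)\le2\sqrt n\,e^{-c\sqrt n}$. Each of $X$, $b$ and $\mathrm{Sig}$ is at most $n$, so $\mathcal E^c$ contributes $O(1)$ to both expectations.

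For $g=0$, the claim now follows from (11). If $y\ne0$, then on $\mathcal E$
$$4n\hat I\ge\tfrac14|y|^2+|\zeta|^2-4\langle y/|y|,\zeta\rangle^2-CR.$$
The squared inner product has mean at most one. If $y=0$, it is simply omitted. This proves the second claim. □

*Proof of Proposition 2.* Let $T$ be the number of nonconstant terms, and let $\Gamma=(\int e_te_u)_{t,u}$. By (5), $\|\Gamma\|\le4q$. Let $Z\sim N(0,\Gamma)$, and put
$$F(z)=\sum_t\kappa_t|z_t|^\rho.$$

*Step 1: the null score is not too concentrated.* We show that, for $\eta=cq^{-2}$,
$$\Pr(F(Z)\in J)\le0.55\quad\text{for every interval }J\text{ of length }\eta.\tag{12}$$
Let $\kappa_*=\max_t\kappa_t$.

Suppose first that $\kappa_*\le c'q^{-2}$, for a small absolute constant $c'$. For an even function $\phi$, the Hermite expansion gives
$$0\le\operatorname{Cov}(\phi(Z_t),\phi(Z_u))\le\Gamma_{tu}^2\operatorname{Var}\phi(Z_0).$$
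Since $\sum_u\Gamma_{tu}^2\le\|\Gamma\|$, it follows that
$$\operatorname{Var}\phi(Z_0)\le\operatorname{Var}\sum_t\kappa_t\phi(Z_t)\le4q\operatorname{Var}\phi(Z_0).$$
In particular $\operatorname{Var}F(Z)\ge0.36$.

If $\rho=2$, put $f=F$. If $\rho=1$, put $f(z)=\sum_t\kappa_t(z_t^2+\tau^2)^{1/2}$ with $\tau=1/(200\sqrt q)$. In both cases $\operatorname{Var}(F-f)(Z)\le10^{-4}$ and $\operatorname{Var}f(Z)\ge1/4$.

Chatterjee's second-order Poincaré inequality [13] applies to $C^2$ functions for which $f(Z)$ has a finite fourth moment. It bounds the total variation distance between $f(Z)$ and the normal law with the same mean and variance by
$$\frac{2\sqrt5\,\|\Gamma\|^{3/2}\,(\mathrm E|\nabla f|^4)^{1/4}\,(\mathrm E\|\nabla^2f\|^4)^{1/4}}{\operatorname{Var}f(Z)}.$$
Here this is at most $Cq^2\kappa_*\le0.1$. Chebyshev's inequality for $F-f$ then gives $\Pr(F(Z)\in J)\le0.01+0.1+0.8(\eta+0.2)$, which proves (12) in this case.

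Suppose next that $\kappa_t>c'q^{-2}$ for some $t$. Condition on $Z-Z_t\Gamma_{\cdot t}$, which is independent of $Z_t$. As a function of $z=Z_t$, $F$ is then $\kappa_t|z|^\rho$ plus a convex function. On at least one of the half-lines $z>0.05$ and $z<-0.05$, it is monotone with slope at least $\kappa_t/10$ in absolute value. Hence $\Pr(F(Z)\in J)\le0.52+4\eta/\kappa_t$. This proves (12) for small $c$.

*Step 2: a small $Q$ barely moves the score.* We may assume $Q\le1$. The difference $F(\theta+Z)-F(Z)$ has mean in $[0,Q]$. By the Gaussian Poincaré inequality, its variance is at most $16q\sum_t\kappa_t^2\theta_t^2\le16qQ$ when $\rho=2$. When $\rho=1$, it is at most
$$16q\sum_t\kappa_t^2\min\{1,|\theta_t|\}\le16q\sqrt Q.$$
For large $C_2$, the difference is therefore at most $\eta/8$ in absolute value with probability at least $0.98$.

*Step 3: Gaussian approximation.* If $|S_t|\le1/2$, then $m_t^2/\sigma_t^2\le2|S_t|$. Regularity then gives $1=\int e_t^2\le(L+2)|S_t|$. Since $\sum_t|S_t|\le q$, it follows that $T\le3qL$. At each point, at most $3q$ terms are positive there or have $|S_t|>1/2$. Hence $\sum_te_t(u)^2\le5qL$ almost everywhere.

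Put $V_t=\sqrt{n/2}\,D_t/\sigma_t$. The vector $V$ has mean $\theta$ and covariance $\Gamma-hh^{\top}$, where $h_t=\int e_tg$. By (5), $|h|^2\le4q/\log n$.

Zhai's theorem [14] concerns $n$ independent, identically distributed, centred vectors in $\mathbb R^T$ of norm at most $\beta$. It states that their sum, divided by $\sqrt n$, is within Wasserstein-2 distance $5\sqrt T\beta(1+\log n)/\sqrt n$ of the Gaussian with the same covariance. For $V-\theta$ we can take $\beta=C\sqrt{qL}$, so the distance is at most $Cq/\log n$. Adding an independent vector $Z_0h$ to the Gaussian restores the covariance $\Gamma$. Thus there is a coupling
$$V=\theta+Z+W,\qquad\mathrm E|W|^2\le Cq^2/\log n.$$
If $\rho=1$, then $|F(V)-F(\theta+Z)|\le|W|$. If $\rho=2$, the bound is
$$2\Big(\sum_t\kappa_t^2(\theta_t+Z_t)^2\Big)^{1/2}|W|+|W|^2,$$
and the inner sum has mean at most $1+Q$. In both cases
$$\mathrm E|F(V)-F(\theta+Z)|\le Cq^2/\sqrt{\log n}.$$

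*Step 4: the actual scores.* FSDS equals $\sqrt{2/n}\,KF(V)$. For MI, we have $|y+\zeta|^2=KF(V)$ and $|y|^2=KQ$ in (11).

Regularity gives $\sigma_t^2\le\sqrt L\,\sigma_t\int|\mu_t-m_t|\le2\sqrt L\,\sigma_tm_t$. Consequently
$$\sigma_t^2/m_t^2\le4L,\qquad\mathrm E\eta_t^2\le2L/n,\qquad\mathrm E\zeta_t^4\le5\omega_t^2.$$
It follows that $\Pr(\mathcal E^c)\le CTL/n\le Cq/\log^4n$, and
$$\mathrm ER\le C\sqrt{L/n}\sum_t\omega_t\le C\sqrt{LT/n}\;K\le CK\sqrt q/\log^2n.$$
On $\mathcal E$, (11) gives $|4n\hat I/K-F(V)|\le CQ+CR/K$.

Recall that $q\le2\log\log n$. For large $n_0$ and $C_2$, Steps 2–4 show that the normalised score is within $\eta/4$ of $F(Z)$ with probability at least $0.95$. The same holds for the irrelevant feature, with the same normalisation and an independent copy $Z'$.

By (12) and symmetry, $\Pr\big(F(Z')>F(Z)+\eta/2\big)\ge0.225$. The irrelevant feature therefore scores higher with probability at least $0.125$, and $g$ is not found. □
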